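# Switching Among Melds: A Short Proof of the Dwell-Time Guarantee on the State Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the uniform boundedness theorem of Mizzoni, van Goor, Bazzana and Franchi for switching among feedback-linearizing output selections (melds). The hypotheses are theirs: Lipschitz charts on a compact safe set, compatible references with a safety margin, explicit dwell times, and a state that lies in the safe set when the initial transient ends. The proof propagates one scalar inequality for the error of the active meld, with no auxiliary lemma and no subdivision of the dwell intervals. It yields a strictly smaller bound on the state error, and hence invariance of the safe set under a weaker margin condition. Two examples show that the bound can be attained and that the hypothesis on the end of the transient cannot be omitted.

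## I. Introduction

A feedback-linearizing controller with $p$ inputs tracks $p$ outputs [3]. When more outputs are of interest, one can switch among several selections of $p$ outputs. Each selection has its own linearizing coordinates and its own reference state, so the tracking error may jump at a switch.

Mizzoni, van Goor, Bazzana and Franchi [1] call these selections *melds*, and apply the framework further in [2]. Their main result [1, Thm. 2] bounds the state error under explicit dwell times and deduces invariance of a safe set. Its proof, the only one we know, has three stages. A lemma estimates the error of every candidate output at all times. A first theorem bounds these errors on the late part of each dwell interval. The state error is then estimated from them, separately on the early and late parts. This suggests a question:

> *"Is the error of the active meld alone enough to prove the theorem?"*

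It is. The other outputs matter only at the instant when they become active, and the dwell times are chosen so that the active error stays under one exponential envelope. With the hypotheses and dwell times of [1], including that the state is in the safe set at the end of the initial transient, this envelope gives:

1. *Uniform boundedness:* from the end of the transient until the state leaves the safe set, the state error is at most $R=pL^\Psi C(\varepsilon+N)$. In the notation recalled below, the bound of [1] is $S=pL^\Theta R+pN>R$.
2. *Safety:* the state never leaves if $R$ is smaller than the reference margin $\delta$, and in particular if $S\le\delta$.

The setting, the dwell times, the triangle inequality (9) and the use of an exit time come from [1], which also argues by induction over the switches. Offsetting a jump by the decay over a dwell interval is classical [4]. It was extended to distinct equilibria in [5], and to distinct equilibria with disturbances in [7]. The closest model for our induction is that of Makarenkov and Phung [6, Thm. 2.1], who follow the Lyapunov function of the active mode for fixed, globally stable equilibria. Related ideas are mode-dependent norms [8] and the chaining of funnels [9]. Our contribution is to reduce the theorem of [1] to one induction of this kind. None of these switching results is used in the proof.

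Sections II–IV fix the setting. Section V states and proves the theorem, and Section VI gives the two examples.

## II. Preliminaries

Consider the system

$$
\dot x=f(x)+\sum_{j=1}^p g_j(x)u_j,\qquad x\in\mathbb R^n, \tag{1}
$$

with smooth vector fields. Smooth outputs $y_i=h_i(x)$, $i=1,\dots,p$, have *vector relative degree* $(r_1,\dots,r_p)$ on an open set if, on that set, $L_{g_j}L_f^lh_i=0$ for all $i,j$ and $l<r_i-1$, and the decoupling matrix $A=[L_{g_j}L_f^{r_i-1}h_i]$ is invertible. Differentiating along (1) then gives $y_i^{(l)}=L_f^lh_i(x)$ for $l<r_i$, and

$$
[y_1^{(r_1)}\ \cdots\ y_p^{(r_p)}]^\top=b(x)+A(x)u,\qquad b_i:=L_f^{r_i}h_i .
$$

Norms are Euclidean. In Section V we need only that the norm of a stacked vector is at most the sum of the norms of its blocks, so the maximum norm may be used throughout instead.

## III. Melds and Safe Sets

We follow the terminology of [1]. A *deck* is a list of $q\ge p$ smooth outputs $y_i=h_i(x)$, with relative degrees $r_i$ at an operating point $x^\circ$.

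**Definition 1 (Meld).** A selection $\sigma$ of $p$ outputs, with index set $\mathcal I_\sigma$, is a *meld* if these outputs have a vector relative degree on an open neighborhood $\mathcal B_\sigma$ of $x^\circ$ and $\sum_{i\in\mathcal I_\sigma}r_i=n$.

We write $A_\sigma,b_\sigma$ for the corresponding $A,b$, and $\mathcal M_s$ for the finite set of melds available to the controller.

**Definition 2 (Safe set).** A nonempty compact set $\mathcal K$ is *safe* if it lies in $\mathcal B_\sigma$ for every $\sigma\in\mathcal M_s$.

One safe set $\mathcal K$ is fixed from now on.

## IV. Output Tracking under a Switching Signal

### A. Charts and Lipschitz Constants

Let $\Phi_i:=[h_i\ \ L_fh_i\ \cdots\ L_f^{r_i-1}h_i]^\top$, and let $\Phi_\sigma$ be the stack of the $\Phi_i$ with $i\in\mathcal I_\sigma$.

**Assumption 1 (Regularity).** For every $\sigma\in\mathcal M_s$, the map $\Phi_\sigma$ is a diffeomorphism from an open set $\mathcal U_\sigma\supset\mathcal K$ onto its image, with inverse $\Psi_\sigma$. On $\Phi_\sigma(\mathcal K)$, the map $\Psi_\sigma$ is $L^\Psi$-Lipschitz and each cross-map $\Phi_i\circ\Psi_\sigma$ is $L^\Theta$-Lipschitz.

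Thus, for $x,x'\in\mathcal K$ and $i=1,\dots,q$,

$$
\|x-x'\|\le L^\Psi\|\Phi_\sigma(x)-\Phi_\sigma(x')\|, \tag{2}
$$

$$
\|\Phi_i(x)-\Phi_i(x')\|\le L^\Theta\|\Phi_\sigma(x)-\Phi_\sigma(x')\|. \tag{3}
$$

### B. References and Control Law

Each output has a reference $y_i^d$ of class $C^{r_i-1}$. Its $r_i$-th derivative, which enters the controller, is piecewise continuous. Put

$$
\bar y_i^d:=[y_i^d\ \cdots\ y_i^{d,(r_i-1)}]^\top,\qquad \xi_i(t):=\bar y_i^d(t)-\Phi_i(x(t)),
$$

and let $\bar y^d_\sigma,\xi_\sigma$ be the stacks over $i\in\mathcal I_\sigma$.

A *switching signal* consists of instants $t_0<t_1<\cdots$ tending to infinity and melds $\sigma_k\in\mathcal M_s$, with $\sigma_k$ active on $[t_k,t_{k+1})$. While $\sigma$ is active, the input is

$$
u=A_\sigma(x)^{-1}\big(w_\sigma-b_\sigma(x)\big),\qquad w_i:=y_i^{d,(r_i)}+k_i^\top\xi_i, \tag{4}
$$

for $x\in\mathcal B_\sigma$, where $w_\sigma$ stacks the active $w_i$. Solutions are continuous across switches.

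### C. Decay of the Active Error

Under (4), each active $\xi_i$ obeys a linear equation in companion form, which the gain vector $k_i$ is chosen to make Hurwitz. Let $C\ge1$ and $\alpha>0$ be overshoot and decay constants common to the finitely many melds. The *active error* $E_k(t):=\|\xi_{\sigma_k}(t)\|$ then satisfies

$$
E_k(t)\le Ce^{-\alpha(t-t_k)}E_k(t_k),\qquad t_k\le t\le t_{k+1}, \tag{5}
$$

for as long as the solution exists.

## V. Guarantees on the State Error

Let $\chi_k(t):=\Psi_{\sigma_k}(\bar y^d_{\sigma_k}(t))$. The *reference state* $\chi$ equals $\chi_k$ on $[t_k,t_{k+1})$. The next two assumptions include the requirement that $\chi$ be well defined.

**Assumption 2 (Compatibility).** There is $N>0$ such that $\|\bar y_i^d(t)-\Phi_i(\chi(t))\|\le N$ for all $i=1,\dots,q$ and $t\ge t_0$.

This is the uniform mismatch bound as it is used in [1, Lemma 1]. We need it only for the active meld.

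**Assumption 3 (Reference margin).** There is $\delta>0$ such that, for all $t\ge t_0$, the closed ball of radius $\delta$ about $\chi(t)$ lies in $\mathcal K$.

Since $\Phi_{\sigma_k}(\mathcal K)$ is compact, $\chi_k$ is also defined at $t_{k+1}$, and by continuity it satisfies both assumptions there. Note that $E_k=\|\Phi_{\sigma_k}(\chi_k)-\Phi_{\sigma_k}(x)\|$.

For $\varepsilon>0$, the dwell-time condition of [1] is

$$
t_{k+1}-t_k\ge\tau_k\qquad(k\ge0), \tag{6}
$$

where

$$
\tau_0:=\max\Big\{0,\ \frac1\alpha\ln\frac{L^\Theta C\sum_{i\in\mathcal I_{\sigma_0}}\|\xi_i(t_0)\|}{\varepsilon}\Big\},\qquad
\tau_k=\bar\tau:=\frac1\alpha\ln\frac{L^\Theta C\,p(\varepsilon+N)}{\varepsilon}\quad(k\ge1).
$$

Taking the maximum with $0$ does not change (6). It only prevents the transient from ending before $t_0$.

**Theorem 1 (Uniform boundedness).** *Let Assumptions 1–3 hold, let the switching signal satisfy (6) for some $\varepsilon>0$, and let $x$ be a maximal solution of (1), (4) starting at $t_0$. Set $T:=\tau_0$,*

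$$
t^*:=\inf\{t\ge t_0+T:\ x(t)\text{ is undefined or }x(t)\notin\mathcal K\},
$$

$$
R:=pL^\Psi C(\varepsilon+N),\qquad
S:=\max\{p^2L^\Psi L^\Theta C(\varepsilon+N)+pN,\ \ pL^\Psi(\varepsilon+N)\}. \tag{7}
$$

*Then $R<S$, and:*

*i) $\|x(t)-\chi(t)\|\le R$ for all $t\in[t_0+T,t^*)$.*

*ii) Suppose $x(t_0+T)\in\mathcal K$. If $R<\delta$, and in particular if $S\le\delta$, then $t^*=\infty$. Thus $x(t)$ exists and lies in $\mathcal K$ for all $t\ge t_0+T$.*

This contains [1, Thm. 2], which has the bound $S$ in i) and the condition $S\le\delta$ in ii). That statement stipulates $t^*>t_0+T$, which implies $x(t_0+T)\in\mathcal K$.

*Proof.* Summing (3) over $i\in\mathcal I_\sigma$, for two distinct points of $\mathcal K$, gives $pL^\Theta\ge1$. Hence $\bar\tau>0$ and $S\ge pL^\Theta R+pN>R$.

i) Fix any $t\ge t_0+T$ such that $x$ stays in $\mathcal K$ on $[t_0+T,t]$. We prove by induction on $k$ that

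$$
L^\Theta E_k(s)\le\varepsilon\,e^{\alpha(t_k+\tau_k-s)}\qquad\text{for } t_k\le s\le\min\{t_{k+1},t\}. \tag{8}
$$

For $k=0$ this follows from (5) and the choice of $\tau_0$. Suppose that (8) holds for $k$ and that $s:=t_{k+1}\le t$. By (6), the right side of (8) is at most $\varepsilon$, and $s\ge t_0+T$, so that $x(s)\in\mathcal K$. Assumption 2 and (3) give, for every $i$,

$$
\|\xi_i(s)\|\le\|\bar y_i^d(s)-\Phi_i(\chi_k(s))\|+\|\Phi_i(\chi_k(s))-\Phi_i(x(s))\|\le N+L^\Theta E_k(s). \tag{9}
$$

Summing over the $p$ outputs of $\sigma_{k+1}$ yields $E_{k+1}(t_{k+1})\le p(\varepsilon+N)$. With (5) and the choice of $\bar\tau$, this proves (8) for $k+1$.

Now take $k$ with $t\in[t_k,t_{k+1})$. We have $t_k+\tau_k-t\le\bar\tau$, because $t\ge t_0+\tau_0$ if $k=0$, and $t\ge t_k$ otherwise. By (2) and (8),

$$
\|x(t)-\chi(t)\|\le L^\Psi E_k(t)\le\frac{L^\Psi}{L^\Theta}\,\varepsilon e^{\alpha\bar\tau}=R. \tag{10}
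$$

ii) Suppose $t^*<\infty$. The closed-loop vector fields are defined near the compact set $\mathcal K$ and are bounded on $\mathcal K$ over bounded time intervals. So the solution continues beyond $t^*$, and $x(t^*)\in\mathcal K$. Thus (10) applies at $t=t^*$. Since $R<\delta$, Assumption 3 places $x(t^*)$ in the interior of $\mathcal K$. Then $x$ stays in $\mathcal K$ for some time after $t^*$, contrary to the definition of $t^*$. ∎

*a) Where the proof is shorter.* In [1], the active error is converted into bounds on the individual outputs, and these are summed to recover the active error before the state is estimated. That round trip costs a factor $pL^\Theta$ and an additive term. Estimate (10) omits it. Since (8) covers the whole dwell interval, the early/late distinction and the second radius in $S$ also disappear.

*b) Two details in the original argument.* Inserting [1, Lemma 1] into [1, (39d)] produces the term $pL^\Psi N$, whereas [1, (40)] and $S$ contain $pN$. Also, when $S=\delta$, the bound $S$ alone does not keep $x(t^*)$ off the boundary of $\mathcal K$. The strict inequality $R<S$ settles both points and confirms the constant as printed.

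*c) The remaining outputs.* Inequality (9) holds at every $s\in[t_k,t_{k+1}]$ with $x(s)\in\mathcal K$. Together with (8), it gives $\|\xi_i(s)\|\le\varepsilon+N$ for all $i$ and $t_k+\tau_k\le s<\min\{t_{k+1},t^*\}$. Up to the exit time, the uniform output bound of [1, Thm. 1] is therefore a by-product.

*d) The end of the transient.* The next result is not needed for [1, Thm. 2]. It shows that, in ii), it suffices for the state to be in the domain of the first chart. The connectedness argument is a standard one for inverse maps.

**Proposition 1.** *In the setting of Theorem 1, let $R<\delta$. If $x(t_0+T)$ is defined and lies in $\mathcal U_{\sigma_0}$, then it lies in $\mathcal K$.*

*Proof.* Put $s:=t_0+T\le t_1$ and $\Phi:=\Phi_{\sigma_0}$. Let $D\subset\mathcal K$ be the closed ball of radius $\delta$ about $\chi_0(s)$, and let $W$ be the open ball of radius $\delta/L^\Psi$ about $\Phi(\chi_0(s))$.

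By Assumption 1, the boundary of the compact set $\Phi(D)$ lies in $\Phi(\partial D)$, which misses $W$ by (2). As $W$ is connected and meets $\Phi(D)$, we get $W\subset\Phi(D)$.

By (5) and the choice of $\tau_0$, we have $E_0(s)\le\varepsilon/L^\Theta\le R/L^\Psi<\delta/L^\Psi$. Hence $\Phi(x(s))\in W\subset\Phi(D)$. Injectivity of $\Phi$ on $\mathcal U_{\sigma_0}$ gives $x(s)\in D$. ∎

## VI. Examples with Integrator Dynamics

In both examples $\dot x=u$, $t_0=0$, and all gains equal $1$, so that $C=\alpha=L^\Theta=1$.

*a) The radius $R$ is attained.* Take $n=p=1$ and the deck $y_1=y_2=x$. Then $L^\Psi=1$, $R=\varepsilon+N$, $S=\varepsilon+2N$ and $e^{-\bar\tau}=\varepsilon/(\varepsilon+N)$. Choose

$$
y_1^d=0,\qquad y_2^d(t)=-N\cos(\pi t/\bar\tau),\qquad \mathcal K=[-N-\delta,\,N+\delta],\qquad \delta>R .
$$

Let $t_k=k\bar\tau$, with $y_1$ active for even $k$ and $y_2$ for odd $k$. Start at $x(0)=-(\varepsilon+N)$, so that $\tau_0=\bar\tau$. Assumptions 1–3 and (6) hold.

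On each interval, $\chi-x$ decays from $\varepsilon+N$ to $\varepsilon$. At each switch, $\chi$ jumps by $+N$. Hence $|x(t_k)-\chi(t_k)|=R$ for every $k\ge1$, and Theorem 1 fails if $R$ in i) is replaced by $cR$ for any constant $c<1$.

*b) The condition $x(t_0)\in\mathcal K$ alone does not give safety.* Identify $\mathbb R^2$ with $\mathbb C$ through $x=x_1+\mathrm jx_2$. Let the deck consist of the real and imaginary parts of $y=e^x$. They form a single meld, always active, whose decoupling matrix is invertible everywhere. Take

$$
\mathcal U_\sigma=\mathbb R\times(-\pi,\pi),\qquad \mathcal K=[-1,1]\times[-3,3],\qquad y^d=e^{2\mathrm j},\qquad x(0)=-2\mathrm j\in\mathcal K .
$$

The inverse chart is the principal logarithm. It is smooth near the compact set $\Phi_\sigma(\mathcal K)$ and hence Lipschitz on it. We have $\chi=2\mathrm j$, and Assumptions 1–3 hold with $\delta=1$ and any $N>0$. The closed loop gives

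$$
y(t)=\cos2+\mathrm j\,(1-2e^{-t})\sin 2 .
$$

Since $\cos2<0$, this path stays in the open left half-plane and crosses the negative real axis at $t=\ln2$. The state is its continuous logarithm, so $x_2(t)<-\pi$ for all $t>\ln2$.

For small $\varepsilon=N$, we have $S\le\delta$ and $T=\ln(2\sin(2)/\varepsilon)>\ln2$, yet $x(t)\notin\mathcal K$ for every $t\ge T$. The clause $t^*>t_0+T$ in [1, Thm. 2] must therefore be read as a hypothesis, since it does not follow from the others.

## VII. Discussion

Apart from continuation of solutions, the proof uses the dynamics only through the decay estimate (5). It uses compatibility and the cross-map bound (3) along the trajectory only at switching instants, so references may disagree by more than $N$ between switches without affecting Theorem 1.

The factor $p$ arises only from bounding a stack of $p$ blocks by $p$ times its largest block. For the Euclidean norm, $\sqrt p$ suffices. The same proof then gives i) and ii) with $p$ replaced by $\sqrt p$ in both $\bar\tau$ and $R$.

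As in [1], the result is confined to a compact set on which the melds are regular, and it requires exact linearization with full relative degree.

## VIII. Conclusions

Under the hypotheses of [1], boundedness of the state error and invariance of the safe set after the transient both follow from the single envelope (8). The dwell times are unchanged, and the radius decreases from $pL^\Theta R+pN$ to $R$.

**Future directions.** (1) Envelopes that exploit the outputs shared by consecutive melds. (2) Average dwell times compatible with invariance of the safe set.

## References

[1] M. Mizzoni, P. van Goor, B. Bazzana, and A. Franchi. Switching among feedback-linearizing output sets (melds): Dwell-time and compatibility guarantees. arXiv:2510.17448, 2025.

[2] M. Mizzoni, P. van Goor, B. Bazzana, and A. Franchi. Input dexterity and output negotiation in feedback-linearizable nonlinear systems. arXiv:2603.08480, 2026.

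[3] A. Isidori. *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

[4] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.

[5] T. Alpcan and T. Başar. A stability result for switched systems with multiple equilibria. *Dyn. Contin. Discrete Impuls. Syst. Ser. A Math. Anal.*, 17(6):949–958, 2010.

[6] O. Makarenkov and A. Phung. Dwell time for switched systems with multiple equilibria on a finite time-interval. arXiv:1703.06205, 2017.

[7] S. Veer and I. Poulakakis. Ultimate boundedness for switched systems with multiple equilibria under disturbances. arXiv:1809.02750, 2018.

[8] W. Lu and M. di Bernardo. Contraction and incremental stability of switched Carathéodory systems using multiple norms. arXiv:1502.06098, 2015.

[9] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek. Sequential composition of dynamically dexterous robot behaviors. *Int. J. Robotics Research*, 18(6):534–555, 1999.
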